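# The Exact Worst-Case Value of Feedback in Datastream Surveillance

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

When only $m$ locations can be observed at a time, it is common to let past readings steer the sensors. We determine how much this feedback can be worth. The setting is a persistent mean change under Gaussian errors that are independent over time and have known spatial covariance. The in-control average run length is at least $\gamma$, where $\gamma\to\infty$ and $m\le\gamma$. For every adaptive procedure we construct one whose sampling schedule is drawn in advance and whose conditional expected delay is larger by at most an explicit factor, simultaneously for all change patterns. If the errors are spatially independent and sensors may share a site, the factor is $\{1/2+o(1)\}\log^2(m\gamma)$, and the constant $1/2$ cannot be improved. Under arbitrary spatial correlation, the best possible factor has exact order $\log^2\gamma+\sqrt m\log^{3/2}\gamma$. The extremal examples use very many sites. For $p$ sites, independent errors and bounded shifts, we also show that chi-square lower bounds for fixed schedules extend to adaptive ones at a logarithmic cost.

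**KEYWORDS:** Adaptivity gap; Detection delay; Optimal sampling; Randomized design; Sequential change detection

## 1. Introduction

### 1.1. Motivation and Model

A traffic network has far more junctions than can be monitored at once. For such problems, Ren et al. (2022) proposed pattern-oriented sampling (POS), which estimates the change from recent data and sends the sensors where the estimate is large. They proved that POS has more power than sampling from a fixed density, and left open its optimality in terms of expected delay.

POS differs from its benchmark in two ways: it uses feedback, and it comes to measure the same region repeatedly. A schedule drawn in advance can also do the second. We therefore ask how much of the advantage of POS, or of any adaptive rule, requires feedback.

A *system* consists of a finite pool of sites and a family of admissible designs. A design $S$ is a list of $m$ sites with a known nonsingular error covariance $\Lambda_S$. At time $t$ we choose $S_t$ and observe

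$$
\mathbf X_t=\mu_{S_t}\mathbb I(t>\tau)+\mathbf e_t,\qquad \mathbf e_t\sim\mathcal N(0,\Lambda_{S_t})\ \text{ given the past}. \tag{1}
$$

Here $\tau$ is the change-point, and the *pattern* $\mu$ is an arbitrary real function on the pool.

A procedure $\mathcal P$ is a sampling rule together with an alarm time $T\ge1$, both possibly randomized. It is *feedback-free* if the whole sequence $(S_t)$ is drawn before any data are seen. Its alarm time may still use all the data. Every procedure must have in-control average run length (ARL) $\mathbb E_\infty T\ge\gamma$. Its delay, in the sense of Pollak (1985), is

$$
D(\mathcal P,\mu)=\sup_{\tau\ge0}\mathbb E_{\tau,\mu}(T-\tau\mid T>\tau).
$$

For a class $\mathcal F$ of patterns, let $D_{\rm ad}(\mathcal F)=\inf_{\mathcal P}\sup_{\mu\in\mathcal F}D(\mathcal P,\mu)$. Let $D_{\rm ff}(\mathcal F)$ be the same infimum over feedback-free procedures. We call $D_{\rm ff}/D_{\rm ad}$ the *value of feedback*.

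### 1.2. Challenges and Connections to Existing Works

Adaptive monitoring schemes include those of Liu, Mei, and Shi (2015) and, for functional data, Liu et al. (2026). Asymptotic optimality for a fixed model as $\gamma\to\infty$ is studied by Xu, Mei, and Moustakides (2021), Veeravalli, Fellouris, and Moustakides (2024), and Chaudhuri, Fellouris, and Tajer (2024). Halme and Koivunen (2026) give a survey. Our question needs bounds that are uniform in the pool and the pattern.

The value of feedback is known for particular problems. For two simple hypotheses it does not improve the error exponents (Hayashi 2009). Logarithmic gains occur for sparse means (Malloy, Tang, and Nowak 2013; Castro 2014) and for correlated intervals (Castro, Lugosi, and Savalle 2014). Polynomial gains occur in other observation models, such as testing under local information constraints (Acharya et al. 2022) and noiseless approximation (Kunsch and Wnuk 2024). We know of no earlier determination of the largest possible gain in model (1).

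There are two difficulties. An upper bound must cover patterns in which weak signals point to strong ones, so that feedback permits a tree search. A matching lower bound needs signals that steer an adaptive rule efficiently and yet are invisible to every fixed schedule with a much larger budget.

Several of our tools are borrowed.

- Evaluating a sampling rule under the null is the device behind the lower bounds of Castro (2014).
- Spreading effort over geometric scales is Levin's (1987) work investment strategy; see Goldreich (2017).
- Scale-dependent thresholds follow Dümbgen and Spokoiny (2001).
- Letting data address further queries is standard in query complexity (e.g., Canonne and Gur 2018).
- Our extremal example encodes a Wald test with a small lower boundary, as used for search by Malloy, Tang, and Nowak (2013).

### 1.3. Our Contribution

Let $h_m(s)=\{s-m\log(1+s/m)\}/2$ for $s\ge0$, and let $s_m$ be its inverse. Define

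$$
\Psi_m(\gamma)=\frac12\int_0^{L}s_m(x)\,dx,\qquad L=\log(\gamma/\sqrt m). \tag{2}
$$

By (A.1) in the Appendix,

$$
\max\Big(\tfrac12L^2,\ \tfrac23\sqrt m\,L^{3/2}\Big)\le\Psi_m(\gamma)\le\tfrac12L^2+\tfrac23\sqrt m\,L^{3/2}. \tag{3}
$$

In model (1), with $m\le\gamma$ and $\gamma\to\infty$, we show that $\Psi_m(\gamma)$ is the worst-case value of feedback to first order.

The upper bound is stronger than a minimax statement. Any procedure can be replaced by one feedback-free procedure that matches it within the factor $\{1+o(1)\}\Psi_m(\gamma)$ on *every* pattern. No smoothness, sparsity or symmetry is assumed. The replacement needs to know only how often the original uses each design while in control.

The lower bound has the same constant when the admissible designs may be restricted. We also treat two settings with unrestricted designs. We obtain the exact constant for independent errors with shared sites, and the exact order for arbitrarily correlated errors.

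### 1.4. Organization

Section 2 constructs the feedback-free procedure. Section 3 gives the matching lower bounds and a result for pools of moderate size. Section 4 discusses limitations. Proofs are in the Appendix.

*Notations.* We write $s$, $h$ and $\Psi$ when $m$ and $\gamma$ are clear. The whitened observation is $\mathbf Y_t=\Lambda_{S_t}^{-1/2}\mathbf X_t$, and $|\cdot|$ is the Euclidean norm. The letters $C$ and $C_\eta$ denote constants that are absolute or depend only on $\eta$, respectively.

## 2. Sampling Plans Without Feedback

*Assumption 1 (Asymptotic regime).* Model (1) holds, $1\le m\le\gamma$, and $\gamma\to\infty$. The system and the patterns may depend on $\gamma$ in any way.

All $o(1)$ terms are uniform in $m$, the system and the pattern.

### 2.1. The In-Control Design Distribution

For a design $S$ and a distribution $\xi$ on designs, put

$$
I_\mu(S)=\mu_S^\top\Lambda_S^{-1}\mu_S,\qquad \bar I_M(\xi,\mu)=\int\min\{I_\mu(S),M\}\,d\xi(S).
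$$

A procedure that detects $\mu$ quickly must already use designs informative about $\mu$ before the change.

**Proposition 1.** For every $\eta\in(0,1/20]$ there is $M=M(\eta)\ge1$ with the following property. For every procedure $\mathcal P$ in model (1), there is a distribution $\xi$ such that

$$
\bar I_M(\xi,\mu)\ge\frac{2(1-\eta)}{D(\mathcal P,\mu)}\quad\text{for all }\mu\text{ with }D(\mathcal P,\mu)\le\gamma/M .
$$

When the ARL equals $\gamma$, this $\xi$ is the long-run in-control frequency of the designs, with the procedure restarted after each false alarm. It can be simulated from pure noise.

### 2.2. The Procedure

The average $\bar I_M$ may come from many weakly informative designs or from a few strongly informative ones. We therefore repeat each sampled design a random number of times.

Fix $\eta\in(0,1/20]$ and $M\ge1$. Let $b_j=M(1+\eta)^{-j}$ for $0\le j\le J$, where $J$ is the last index with $b_J\ge Le^{-L}$. Put

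$$
x_j=L+\log b_j,\qquad t_j=\Big\lceil\frac{(1+\eta)s(x_j)}{b_j}\Big\rceil,\qquad c=\frac{1-2\eta}{2\Psi}.
$$

The $t_j$ are nondecreasing in $j$. The algorithm keeps a stack of jobs.

**Algorithm 1.** (*Feedback-free monitoring with design distribution $\xi$*)

*Step 1.* With probability $cM$, put a new job on top of the stack. Give it a design $S\sim\xi$ and an independent rank $r\in\{0,\dots,J\}$ with $\Pr(r\ge j)=b_j/M$.

*Step 2.* Observe the design of the top job once. If the stack is empty, observe any design and discard the reading.

*Step 3.* If that job now has $t_j$ observations for some $j\le r$, let $\bar{\mathbf Y}$ be their whitened average, and raise an alarm if $t_j|\bar{\mathbf Y}|^2\ge m+s(x_j)$. Remove the job once it has $t_r$ observations.

*Step 4.* Independently, raise an alarm with probability $1/(3\gamma)$. Return to Step 1.

The stack lets short jobs interrupt long ones, so a strong change does not wait behind a long measurement.

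**Theorem 1.** Suppose Assumption 1 holds and $\gamma\ge\gamma_0(\eta,M)$. For every $\xi$, Algorithm 1 is feedback-free and has ARL at least $\gamma$. For every $\mu$, its delay is at most

$$
\min\Big\{3\gamma,\ (1+6\eta)\frac{2\Psi}{\bar I_M(\xi,\mu)}\Big\}.
$$

Combining the two results gives our main upper bound.

**Theorem 2.** Suppose Assumption 1 holds. For every procedure $\mathcal P$ there is a feedback-free procedure $\mathcal P'$, also with ARL at least $\gamma$, such that

$$
D(\mathcal P',\mu)\le\{1+o(1)\}\,\Psi_m(\gamma)\,D(\mathcal P,\mu)\qquad\text{for all }\mu .
$$

If $\Lambda_S$ is the identity and every list of $m$ sites is admissible, repetitions included, then $\Psi_m(\gamma)$ can be replaced by $\frac12\log^2(m\gamma)$.

*Remark 1.* The second case covers multinomial sampling of sites with independent Gaussian errors, one of the simulation settings of Ren et al. (2022). In that setting, feedback alone cannot produce a delay gain that is polynomial in $m\gamma$.

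A maximin design problem that is linear in $\xi$ now determines the optimal delay of any class within the factor $\Psi$. Let $\mathcal I(\mathcal F)=\sup_\xi\inf_{\mu\in\mathcal F}\bar I_1(\xi,\mu)$.

**Corollary 1.** Under Assumption 1, for large $\gamma$ and every $\mathcal F$,

$$
C^{-1}\min\{\gamma,1/\mathcal I(\mathcal F)\}\le D_{\rm ad}(\mathcal F)\le D_{\rm ff}(\mathcal F)\le C\min\{\gamma,\Psi/\mathcal I(\mathcal F)\}.
$$

## 3. The Largest Possible Gain From Dynamic Sampling

### 3.1. Matching Lower Bounds

For a collection of systems, let $G$ be the supremum of $D_{\rm ff}(\mathcal F)/D_{\rm ad}(\mathcal F)$ over those systems and all classes $\mathcal F$.

**Theorem 3.** Suppose Assumption 1 holds.

(i) Over all systems with $m$ sensors, $G=\{1+o(1)\}\Psi_m(\gamma)$.

(ii) Over systems with independent standard errors in which every list of $m$ sites is admissible, repetitions included,
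$$G=\{1/2+o(1)\}\log^2(m\gamma).$$

(iii) Let $m\ge2$. Consider systems in which the designs are all sets of $m$ distinct sites, and the errors come from one Gaussian field with arbitrary nonsingular covariance. Then
$$\{1-o(1)\}\Psi_{\lfloor m/2\rfloor}(\gamma)\le G\le\{1+o(1)\}\Psi_m(\gamma).$$
In particular, $G\asymp\log^2\gamma+\sqrt m\log^{3/2}\gamma$.

The mechanism is that data can say *where to look* while giving almost no evidence *that anything has changed*. A small example shows this, even with independent errors.

*Example 1.* Let the errors be independent standard normal, let the designs be all sets of $m$ distinct sites, and suppose $64\log\gamma\le m\le\gamma$. Put $\theta=8\sqrt{(\log\gamma)/m}$. For unknown $\sigma\in\{\pm1\}^m$, site $i\le m$ has mean $\theta\sigma_i$. There is one more site for each $y\in\{\pm1\}^m$. Its mean is huge if $\langle y,\sigma\rangle\ge2\sqrt{m\log\gamma}$, and zero otherwise.

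An adaptive rule alternates between reading the first $m$ sites and testing the site indexed by their signs. By Hoeffding's inequality that site has a huge mean with probability at least $1-\gamma^{-2}$, so the delay is at most 4 for large $\gamma$.

Now let $\sigma$ be uniform, and fix a schedule of $t=\lfloor\sqrt m/(128\log\gamma)\rfloor$ rounds. It meets a huge mean with probability at most $mt/\gamma^2=o(1)$. Its readings at the first $m$ sites have chi-square divergence at most $\cosh^m(t\theta^2)-1\le e^{1/8}-1$ from the null. By (A.2) below, $D_{\rm ff}\ge\sqrt m/(256\log\gamma)$ for large $\gamma$.

The proof of Theorem 3 refines this example in two ways. The hints are sparse at an unknown scale, which forces a fixed schedule to pay the whole integral in (2). They are also chained, so that the adaptive rule carries out a sequential probability ratio test without knowing its statistic. This attains the constant 2 in Proposition 1.

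### 3.2. Extensions to Pools of Moderate Size

These examples use at least exponentially many sites. For smaller pools we have a complementary result. Lower bounds for a fixed design are usually proved by bounding a chi-square divergence under a prior (Ingster and Suslina 2003). If such a bound holds for all fixed schedules, it survives feedback.

Suppose the pool has $p$ sites and the errors are independent standard normal. Let $\nu$ be a prior on $[-1,1]^p$, with the change present from the start. Let $\chi^2_{\rm fix}(n)$ be the largest chi-square divergence of the $\nu$-mixture from the null over deterministic admissible schedules of $n$ rounds. Define $\chi^2_{\rm ad}(n)$ in the same way over adaptive rules.

**Theorem 4.** In this setting there is an absolute constant $C$ such that, with $B=\lceil C\log(2pmn)\rceil$,

$$
\chi^2_{\rm ad}(n)\le\chi^2_{\rm fix}(Bn)+e^{-3mn}.
$$

Consequently, if $\nu(\mathcal F)=1$, $\chi^2_{\rm fix}(Bn)\le1/5$ and $n\le\gamma/4$, then $D_{\rm ad}(\mathcal F)\ge n/2$.

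The result is nonasymptotic and has no factor $\sqrt m$, even when sites cannot be shared. Its proof is related to the martingale inductions that bound Fourier coefficients of decision trees (Girish, Tal, and Wu 2021); see also Sherstov, Storozhenko, and Wu (2021).

## 4. Concluding Remarks

Theorem 2 provides a benchmark for any adaptive sampling scheme in model (1). One simulates the scheme in control, records its designs, and runs Algorithm 1 on them. The advantage that remains is at most $\{1+o(1)\}\Psi$, and no smaller factor is valid for all systems. This factor need not be small at practical values of $\gamma$.

Theorem 3 concerns the worst case. Its classes are built for the purpose, and the error field in part (iii) is not stationary. We do not know whether the value of feedback is polylogarithmic for every class when the errors are independent, sites cannot be shared, and the pool has polynomial size. Theorem 4 gives this only when a chi-square bound captures the feedback-free limit. Non-Gaussian errors, unknown covariance and moving patterns are not covered.

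## Appendix: Proofs

The function $h$ is increasing and convex with $h(0)=0$, so $s$ is increasing and concave with $s(0)=0$. Using $h(u)\le\min\{u/2,u^2/(4m)\}$, the inequality $1+2z+2z^2\le e^{2z}$, and concavity, we get

$$
2\max(x,\sqrt{mx})\le s(x)\le2x+2\sqrt{mx},\qquad s'(x)\le s(x)/x,\qquad Ls(L)\le4\Psi. \tag{A.1}
$$

Thus $s(x)e^{-x}$ decreases for $x\ge1$. Chernoff's bound gives $\Pr\{\chi^2_m\ge m+s(x)\}\le e^{-x}$.

*Averaging over the change-point.* In lower bounds we may assume $\mathbb E_\infty T=\gamma$. Otherwise, replace $T$ by its minimum with a suitable independent geometric time. This increases no delay and introduces no feedback.

Draw $\tau\ge0$ with probabilities $\Pr_\infty(T>\tau)/\gamma$, and given $\tau$, condition on $T>\tau$. Call the resulting law $\bar P_\mu$, and write $\bar P_0$ when there is no change. Then

$$
D(\mathcal P,\mu)\ge\sum_{t\ge0}\bar P_\mu(T>\tau+t),\qquad \bar P_0(T\le\tau+t)\le t/\gamma. \tag{A.2}
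$$

**Proof of Proposition 1.** Let $\xi(\cdot)=\gamma^{-1}\sum_{t\ge1}\Pr_\infty(S_t\in\cdot\,,T\ge t)$. For $f\ge0$,

$$
\bar E_0\sum_{u=1}^tf(S_{\tau+u})\mathbb I(T\ge\tau+u)\le t\int f\,d\xi. \tag{A.3}
$$

Write $D=D(\mathcal P,\mu)\le\gamma/M$ and $g=2(1-\eta)/D$, and suppose that $\bar I_M(\xi,\mu)<g$. Choose $K$ with $e^{-K/2}\le\eta/4$, and let $t\le K/g$.

Let $E$ be the event that $T>\tau+t$ and $I_\mu(S_{\tau+u})\le M$ for all $u\le t$. By (A.2) and (A.3), $\bar P_0(E^c)\le\delta:=2K/M$.

Sum the log-likelihood ratio increments over those $u\le t$ for which $T\ge\tau+u$ and $I_\mu(S_{\tau+u})\le M$. These conditions are predictable. Hence the sum is $W-V/2$, with $V\ge0$, $\bar E_0W=0$ and $\bar E_0W^2=\bar E_0V\le tg$. On $E$ it is the full log-likelihood ratio.

The Cauchy–Schwarz inequality gives $|\bar E_0(W\mathbb I_E)|\le\sqrt{\delta K}$. By Jensen's inequality,

$$
\bar P_\mu(E)\ge(1-\delta)\exp\Big\{-\frac{tg/2+\sqrt{\delta K}}{1-\delta}\Big\}\ge(1-\eta/4)e^{-tg/2},
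$$

once $M$ is large in terms of $\eta$. Summing over $0\le t\le K/g$ in (A.2) yields $D\ge(1-\eta/4)^2\,2/g>D$, a contradiction. □

**Proof of Theorem 1.** *Load.* The expected number of observations requested by arrivals in one round is

$$
\varrho=c\sum_{j<J}(b_j-b_{j+1})t_j+cb_Jt_J\le c\eta\sum_{j<J}s(x_j)+2cs(x_J)+cM .
$$

The $x_j$ have spacing $\log(1+\eta)$, and $x_0=L+\log M$. Comparison with the integral in (2) gives $\varrho\le(1-2\eta)(1+\eta/2)+o(1)\le1-\eta$.

Let $U$ be the number of rounds that a new job needs to receive $t$ of its observations. Each of these rounds serves that job or a later arrival. Wald's identity gives $\mathbb E(U\wedge k)\le t+\varrho\,\mathbb E(U\wedge k)$ for all $k$, so $\mathbb EU\le t/\eta$.

*False alarms.* Jobs of rank at least $j$ arrive at rate $cb_j$. In control, their $j$th test rejects with probability at most $e^{-x_j}=e^{-L}/b_j$. By (3),
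$$(J+1)ce^{-L}=O(L^{-1/2})/\gamma.$$
Including Step 4, $\Pr_\infty(T\le t)\le t/(2\gamma)$. Hence $\mathbb E_\infty T\ge\gamma$.

*Delay.* Step 4 gives the bound $3\gamma$, so we may assume $\bar I:=\bar I_M(\xi,\mu)\ge2\Psi/(3\gamma)$. By (3), $\eta\bar I\ge b_J$ for large $\gamma$.

For a design with $I_\mu(S)\ge\eta\bar I$, let $j(S)$ be the first index with $b_j\le I_\mu(S)$. Then $b_{j(S)}\ge\min\{I_\mu(S),M\}/(1+\eta)$. Call a job *useful* if it has such a design and rank at least $j(S)$. Useful jobs arrive independently in each round, with probability at least $c(1-\eta)\bar I/(1+\eta)$. The expected wait for one is therefore at most $(1+5\eta)2\Psi/\bar I$.

A useful job reaches its test $j=j(S)$ in expected time at most
$$t_j/\eta\le C_\eta\{s(x_0)+M\}/\bar I=o(\Psi/\bar I).$$
If it arrived after the change, its statistic is noncentral chi-square with noncentrality $u\ge(1+\eta)s(x_j)$. By Chebyshev's inequality and (A.1), the test fails to reject with probability at most

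$$
\frac{2m+4u}{\{u-s(x_j)\}^2}\le\frac{C_\eta}{x_j}\le\frac{C_\eta}{\log L}.
$$

After a failure we wait for the next useful job. All these bounds hold conditionally on the past, so the expected delay is at most $\{1+5\eta+o(1)\}2\Psi/\bar I$. □

**Proof of Theorem 2 and Corollary 1.** Run Algorithm 1 with the $\xi$ and $M$ of Proposition 1, and write $D=D(\mathcal P,\mu)$. If $D\le\gamma/M$, the new delay is at most $(1+6\eta)\Psi D/(1-\eta)$. Otherwise it is at most $3\gamma\le3MD\le\Psi D$. Let $\eta\to0$ slowly.

For the second assertion, let $\xi'$ be the law of a uniformly chosen entry of $S\sim\xi$. Since
$$\sum_{i\in S}\min(\mu_i^2,M)\ge\min\{I_\mu(S),M\},$$
the one-sensor information of $\xi'$ is at least $\bar I_M(\xi,\mu)/m$. Run the one-sensor algorithm with $\xi'$ and ARL $m\gamma$, performing $m$ of its steps in each round. This is possible because its schedule is known in advance. Rounding adds at most one to the delay, and $\Psi_1(m\gamma)=\{1/2+o(1)\}\log^2(m\gamma)$ by (3).

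The corollary follows from Proposition 1 with $\eta=1/20$, the inequality $\bar I_M\le M\bar I_1$, and Theorem 1 with $M=1$. □

The lower bound needs a lemma. Let $\ell_u$ be the likelihood ratio of $\mathcal N(\sqrt u\,\mathbf U,I_m)$ to $\mathcal N(0,I_m)$, averaged over $\mathbf U$ uniform on the unit sphere.

**Lemma A.1.** Let $x\ge1$, $\kappa=\eta/8$ and $u_*=(1-\eta)s(x)$. For $0\le u\le u_*$,

$$
\mathbb E_0|\ell_u-1|^{1+\kappa}\le C_\eta\,x\,(u/u_*)\,e^{\kappa(1-\eta/2)x}.
$$

*Proof.* Put $v=u_*/m$ and $r=v/(1+v)$. The prior $\mathcal N(0,vI_m)$ has likelihood ratio

$$
g(y)=(1+v)^{-m/2}e^{r|y|^2/2}=\mathbb E\,\ell_{v\chi_m^2}(y).
$$

Since $\ell_u(y)=e^{-u/2}\mathbb E\cosh(\sqrt u\langle\mathbf U,y\rangle)$, we have $\ell_u\ge e^{-1/2}\ell_{u_*}$ for $u\in[u_*,u_*+1]$. The $\chi^2_m$ density is at least $1/(C\sqrt m)$ on $[m,m+\sqrt m]$, and $u_*\le4x\sqrt m$. Hence $v\chi^2_m\in[u_*,u_*+1]$ with probability at least $1/(Cx)$, and $\ell_{u_*}\le Cxg$.

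It follows that $\mathbb E_0\ell_{u_*}^{1+\kappa}\le Cx\,\mathbb Eg(w+\mathbf Z)^\kappa$, where $|w|^2=u_*$ and $\mathbf Z$ is standard normal. Moreover,

$$
\begin{aligned}
\log\mathbb Eg(w+\mathbf Z)^\kappa&=-\frac{\kappa m}2\log(1+v)-\frac m2\log(1-\kappa r)+\frac{\kappa ru_*}{2(1-\kappa r)}\\
&\le\kappa h(u_*)+\kappa^2r^2(m+u_*)\le\kappa(1+4\kappa)h(u_*).
\end{aligned}
$$

The last step uses $v-\log(1+v)\ge v^2/\{2(1+v)\}$. By convexity, $h(u_*)\le(1-\eta)x$. This proves the case $u=u_*$.

In general, $\ell_u-1=T_\rho f$, where $f=\ell_{u_*}-1$, $\rho^2=u/u_*$, and $T_\rho$ is the Ornstein–Uhlenbeck operator. The function $f$ is even with mean zero, so its Hermite expansion starts at degree two. Nelson's (1973) inequality states that $\|T_{\sqrt\kappa}f\|_2\le\|f\|_{1+\kappa}$. For $\rho^2\le\kappa$ it gives

$$
\|T_\rho f\|_{1+\kappa}\le(\rho^2/\kappa)\|f\|_{1+\kappa}.
$$

For $\rho^2>\kappa$ the same bound holds because $T_\rho$ is a contraction. □

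**Proof of Theorem 3.** The upper bounds follow from Theorem 2. We prove the lower bound in (i) in four steps and then derive the other two. Fix a small $\eta>0$, and set

$$
\varepsilon=e^{-(1-\eta)L},\qquad\Delta=\eta^2,\qquad H=\lceil L^{3/2}\rceil,\qquad A=\int_{\eta L}^{(1-2\eta)L}s(x)\,dx .
$$

By (A.1), $A\ge(1-6\eta)2\Psi$. By (3), $A/\varepsilon=o(\gamma)$.

*Step 1: The system and the prior.* Consider the random walk from zero with increments $\Delta Z_i-\Delta^2/2$, where the $Z_i$ are independent standard normal. Let $p_l$ be the probability that it stays above $-\eta$ for $l$ steps.

A normal law has decreasing mean residual life, so the expected overshoot of the boundary is at most $2\Delta$. Wald's identity gives $\Delta^2\sum_{l\ge0}p_l\le2\eta(1+2\eta)$. Put $\bar p_l=p_l+L^{-2}$ and $n_l=\lceil\Delta^2\bar p_l/\varepsilon\rceil$. For large $\gamma$,

$$
n_*:=1+\sum_{l<H}n_l\le2\eta(1+3\eta)/\varepsilon. \tag{A.4}
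$$

The sites are divided into blocks of size $m$. The blocks are the admissible designs, and the errors are independent standard normal. The blocks are attached to the nodes of $\lceil L\rceil$ identical trees of depth $H$.

A node at depth $l<H$ has $n_l$ blocks, and one child for each $y\in\mathcal Y^{n_l}$. Here $\mathcal Y\subset\mathbb R^m$ is a finite grid, chosen sufficiently fine and wide in Step 2. A leaf has one block.

The prior $\nu$ first draws $x$ with density $s(x)/A$ on $[\eta L,(1-2\eta)L]$, and sets $\theta^2=\varepsilon e^x\le e^{-\eta L}$. Given $x$, each block $b$ at depth $l<H$ independently receives a uniform unit vector $\mathbf U_b$, and is independently *active* with probability $a_l=e^{-x}/\bar p_l$.

For a node with active set $\mathcal A$, give the edge to child $y$ the score

$$
Z=\sqrt m\sum_{b\in\mathcal A}\langle\mathbf U_b,y_b\rangle\big/|y_{\mathcal A}|,\qquad |y_{\mathcal A}|^2=\sum_{b\in\mathcal A}|y_b|^2,
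$$

provided that $0<\max_{b\in\mathcal A}|y_b|\le L^{-4}|y_{\mathcal A}|$. Otherwise set $Z=-\infty$. A node is *alive* if all partial sums of $\Delta Z-\Delta^2/2$ along its path from the root exceed $-\eta$.

The pattern is $\mu_b=\theta\mathbf U_b$ on active blocks of live inner nodes. It equals $R$ at the first site of each live leaf, where $\Pr\{\mathcal N(0,1)>R/2\}=1/\gamma$. It is zero elsewhere.

*Step 2: An adaptive procedure.* An *attempt* starts at the root of a uniformly chosen tree. At each inner node it reads every block once, rounds the readings to $\mathcal Y$, and moves to the corresponding child. At the leaf it raises an alarm if the first reading exceeds $R/2$. Attempts last $n_*$ rounds and are repeated independently. The ARL is at least $\gamma$.

Fix $x$, and consider an attempt averaged over the rest of the prior. On reaching a live inner node, the attempt meets fresh latent variables. The number $k$ of active blocks is binomial, with mean $\{1+o(L^{-2})\}\Delta^2/\theta^2\ge\Delta^2e^{\eta L}$. For the unrounded readings,

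$$
\sum_{b\in\mathcal A}\langle\mathbf U_b,y_b\rangle=k\theta+\sqrt k\,N,
$$

where $N$ is standard normal and independent of the past. By Chebyshev's inequality and Gaussian tail bounds, the following hold with probability $1-o(1/H)$, uniformly in $x$:

$$
k\theta^2=\Delta^2\{1+O(L^{-2})\},\quad |y_{\mathcal A}|^2=mk\{1+O(L^{-2})\},\quad\max_b|y_b|^2\le mL^2,\quad|N|\le L .
$$

On this event $Z=\Delta+N+O(1/L)$. For a sufficiently fine and wide grid, the rounded readings then give $Z\ge(1-\eta)\Delta+N$.

Let $R_l$ be the walk with increments $\Delta N+(1/2-\eta)\Delta^2$. Since $e^{-(1-2\eta)R_l}$ is a martingale, this walk stays above $-\eta$ forever with probability at least $1-e^{-(1-2\eta)\eta}$. For large $\gamma$, the attempt therefore raises an alarm with probability at least $\eta(1-3\eta)$.

Let $\mathcal F$ consist of the patterns in the support of $\nu$ for which this probability, given the pattern, is at least $\eta(1-4\eta)$. The trees are independent given $x$, so Hoeffding's inequality gives $\nu(\mathcal F)\to1$. Allowing for one attempt interrupted by the change, (A.4) gives

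$$
D_{\rm ad}(\mathcal F)\le n_*\Big\{1+\frac1{\eta(1-4\eta)}\Big\}\le(1+C\eta)\frac2\varepsilon. \tag{A.5}
$$

*Step 3: Fixed schedules.* Fix $K>0$. We claim that, uniformly over deterministic schedules of $t\le KA/\varepsilon$ rounds and over possibly randomized events $E$ determined by their data,

$$
P_\nu(E)\ge\exp\{-(1+2\eta)t\varepsilon/A\}-P_0(E^c)-o(1). \tag{A.6}
$$

Suppose block $b$ is read $t_b$ times. Call an inner block *exposed* if $t_b\theta^2>u_*=(1-\eta)s(x)$.

Define a law $Q$ by drawing $x$ and then generating the trees depth by depth as under $\nu$, except that exposed blocks of live nodes are made inactive. Let $W$ be the product of $1-a_l$ over these blocks, with $l$ the depth of the block. Restricting $P_\nu$ to the event that none of them is active gives

$$
P_\nu(E)\ge\mathbb E_Q(W\mathbb I_E)\ge\mathbb E_QW-Q(E^c). \tag{A.7}
$$

We first bound the probability that a fixed node is alive. For a fixed edge, condition on $x$, on all earlier depths and on the active set of the parent. Its score is either $-\infty$ or a sum of independent centered terms with total variance one. In the latter case its distribution function is within $CL^{-4}$ of the standard normal one, by the Berry–Esseen theorem. Also $\mathbb Ee^{\lambda Z}\le e^{\lambda^2/2}$ for $\lambda>0$.

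Survival is monotone in each score, so the scores can be replaced by normal variables one at a time, starting from the last. As $CHL^{-4}\le L^{-2}$,

$$
Q(\text{a given node at depth }l\text{ is alive}\mid x)\le\bar p_l .
$$

The exponential moment bound shows that a given leaf is alive with probability at most $e^{\eta/2-H\Delta^2/8}\le\gamma^{-2}$.

Put $\phi(x)=s(x)e^{-x}$. Block $b$ is exposed exactly when $\phi(x)<t_b\varepsilon/(1-\eta)$. By (A.1), $(\log\phi)'\le-1+1/(\eta L)$ on the range of $x$. Since $a_l\bar p_l=e^{-x}$ and $\max_la_l\to0$,

$$
\mathbb E_Q(-\log W)\le\frac{1+o(1)}A\sum_b\int_{\eta L}^{(1-2\eta)L}\phi(x)\,\mathbb I\Big\{\phi(x)<\frac{t_b\varepsilon}{1-\eta}\Big\}dx\le\frac{(1+2\eta)t\varepsilon}A .
$$

Jensen's inequality gives $\mathbb E_QW\ge\exp\{-(1+2\eta)t\varepsilon/A\}$.

It remains to show that the data law under $Q$ is within $o(1)$ of $P_0$ in total variation. We set the pattern to zero one depth at a time, from the leaves upward. The leaves cost at most $t/\gamma^2=o(1)$.

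At depth $l<H$, condition on $x$ and all earlier depths. The deeper data are already pure noise. The blocks at depth $l$ are independent. Each is either null or has likelihood ratio $1+a_l(\ell_u-1)$, with $u=t_b\theta^2\le u_*$.

Use $(\sqrt{1+z}-1)^2\le|z|^{1+\kappa}$, subadditivity of squared Hellinger distance, and Lemma A.1. The squared Hellinger distance for this step is at most

$$
C_\eta\,x\,a_l^{\kappa}e^{\kappa(1-\eta/2)x}\,\frac{a_l\theta^2t}{u_*}\le C_\eta KL^5e^{-\eta^3L/16}.
$$

Here we used $a_l\le L^2e^{-x}$, $a_l\theta^2\le\varepsilon L^2$, $A/u_*\le C_\eta L$ and $x\ge\eta L$. The sum of the $H$ square roots tends to zero. Together with (A.7), this proves (A.6).

*Step 4: Conclusion of (i).* Take any feedback-free procedure. Given $\tau$, its randomization and the data up to $\tau$, its future schedule is fixed and $\mu$ still has law $\nu$. Apply (A.6) to $E=\{T>\tau+t\}$ and average. By (A.2), $A/\varepsilon=o(\gamma)$ and $\nu(\mathcal F)\to1$,

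$$
D_{\rm ff}(\mathcal F)\ge\sum_{0\le t\le KA/\varepsilon}\big\{e^{-(1+2\eta)t\varepsilon/A}-o(1)\big\}\ge\Big\{\frac{1-e^{-K}}{1+2\eta}-o(1)\Big\}\frac A\varepsilon .
$$

Take $K=\log(1/\eta)$ and divide by (A.5). The ratio is at least $(1-C\eta)\Psi$ for large $\gamma$. Since $\eta$ is arbitrary, (i) follows.

*Part (ii).* Use the construction for one sensor, with $m\gamma$ in place of $\gamma$. Blocks are now single sites. With $m$ sensors, an attempt takes at most $n_*/m+H+1$ rounds. The extra $H+1$ is negligible because $1/(m\varepsilon)\ge\gamma^{1-2\eta}$.

A fixed schedule of $t$ rounds takes $mt$ readings, so (A.6) holds with $mt$ in place of $t$. Both delay bounds are thus divided by $m$. Their ratio is at least $(1-C\eta)\Psi_1(m\gamma)$.

*Part (iii).* Let $d=\lfloor m/2\rfloor$ and $r=m-d$, and start from the construction for $d$ sensors. Choose an $m\times r$ matrix $\mathbf V$ of which any $r$ rows are linearly independent. Let the columns of $\mathbf O$ be an orthonormal basis of the orthogonal complement of its range.

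Replace each block by $m$ sites with mean $\mathbf O\mu_b$ and error covariance $I_m+\lambda^2\mathbf V\mathbf V^\top$, independently across blocks. Reading a whole new block is equivalent to reading the old one, so (A.5) still holds.

Readings at $r$ or fewer sites of a block approach their null law in total variation as $\lambda\to\infty$, uniformly over our bounded patterns. A design contains more than $r$ sites of at most one block. Choose $\lambda$ last and sufficiently large. The data of any fixed schedule of at most $KA/\varepsilon$ rounds are then, up to total variation $o(1)$, a randomized function of the data of a block schedule of the same length. Hence (A.6) and Step 4 apply with $\Psi_d$. The order of $G$ follows from (3). □

**Proof of Theorem 4.** Put $k=mn$. Represent the $j$th reading as the increment over $[j-1,j]$ of $dY=\mu_{i(t)}dt+dW$, where the site $i(t)$ is predictable. Let $N_i(t)$ be the time spent at site $i$, and let $\mathcal L_t(\mu)$ be the likelihood ratio. We work under the null.

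For a multi-index $\alpha$, independent $\mu,\mu'\sim\nu$, and $\delta=e^{-(B+3)k}$, define

$$
M_\alpha(t)=\mathbb E_\mu\{\mu^\alpha\mathcal L_t(\mu)\},\qquad
U_\alpha(t)=\mathbb E_{\mu,\mu'}\Big\{\mu^\alpha\mu'^\alpha e^{B\sum_iN_i(t)\mu_i\mu_i'}\Big\}+\delta e^{Bt}.
$$

The expectation in $U_\alpha$ is nonnegative, because expanding the exponential writes it as a sum of squares. Let $\alpha+i$ denote $\alpha$ with its $i$th entry raised by one. Then

$$
dM_\alpha=M_{\alpha+i(t)}\,dW,\qquad dU_\alpha=BU_{\alpha+i(t)}\,dt,\qquad M_\alpha(0)^2\le U_\alpha(0),\qquad\delta\le U_\alpha\le2e^{Bk}.
$$

Let $q=4+\log(pk)$. Put $\rho_\alpha=\sup_{t\le k}|M_\alpha(t)|/\sqrt{U_\alpha(t)}$ and $K=\sup_\alpha\|\rho_\alpha\|_q$. This $K$ is finite, since $|M_\alpha|\le M_0$ and $U_\alpha\ge\delta$. The two differential equations give

$$
\langle M_\alpha\rangle_t\le\max_i\rho_{\alpha+i}^2\,\{U_\alpha(t)-U_\alpha(0)\}/B,\qquad\big\|\max_i\rho_{\alpha+i}\big\|_q\le p^{1/q}K. \tag{A.8}
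$$

For a continuous martingale $M$ started at zero and $q\ge2$, we have $\|\sup|M|\|_q\le C\sqrt q\,\|\langle M\rangle^{1/2}\|_q$ (Barlow and Yor 1982). Apply this to $M_\alpha-M_\alpha(0)$, stopped when $U_\alpha\ge2^j\delta$. At most $10Bk$ values of $j$ are needed to cover the range of $U_\alpha$. Taking the maximum over them gives

$$
K\le1+C\sqrt{2q/B}\,(10pBk)^{1/q}K\le1+K/2,
$$

provided that $B$ is at least a large absolute multiple of $q$. Thus $K\le2$.

The vector $BN(k)$ counts the readings of an admissible schedule of $Bn$ rounds. A fixed schedule with counts $N$ has chi-square divergence $\mathbb E\exp(\sum_iN_i\mu_i\mu_i')-1$. Hence $U_0(k)-U_0(0)\le\chi^2_{\rm fix}(Bn)+e^{-3k}$. By (A.8),

$$
\mathbb E_0\{M_0(k)-1\}^2\le\frac{4e^2}B\big\{\chi^2_{\rm fix}(Bn)+e^{-3k}\big\},
$$

which proves the first assertion.

Under the stated conditions, the divergence is at most $1/4$, so the total variation distance is at most $1/4$. This holds conditionally on any pre-change history. By (A.2), the $\nu$-average of $\bar P_\mu(T>\tau+n)$ is at least $1/2$, and therefore $D_{\rm ad}(\mathcal F)\ge n/2$. □
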